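# A SHORT PROOF OF THE ASYMPTOTIC NORMALITY OF THE AFFINE-EQUIVARIANT SPATIAL MEDIAN UNDER DIRECTIONAL SYMMETRY

Claude

*Autonomous unpublished manuscript*

## Summary

The spatial median becomes affine-equivariant when distances are measured by means of a sample scatter matrix. Rublík & Somorčík (2011) proved that this estimator is asymptotically equivalent to the one based on the population matrix, and that it is asymptotically normal. Their theorem assumes a strongly and root-$n$ consistent sample matrix and a directionally symmetric distribution with a locally bounded density, in dimension at least two. This paper gives a short, self-contained proof. Two identities for spatial signs show that the median of any finite set of non-zero points solves a linear equation with an explicitly controlled matrix. The theorem then follows from the classical law of large numbers and central limit theorem. The method also shows that convergence in probability of the sample matrix suffices. Under the same distributional conditions, it gives consistency of the plug-in covariance estimate without the additional assumptions previously imposed in dimension two.

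*Key words:* affine-equivariant spatial median; Bahadur representation; directional symmetry; spatial sign.

## 1. Introduction

A spatial median of finitely many points in $\mathbb{R}^d$ is a point whose total Euclidean distance from them is as small as possible. It follows the data under shifts and rotations, but not under all linear maps. For example, the spatial median of the vertices of an equilateral triangle is its centre. If the triangle is flattened until one angle reaches $120^\circ$, the spatial median is the vertex at that angle.

A remedy going back to Rao (1988) is to standardize the data by the square root of an inverse scatter matrix $W_n$, take the spatial median, and map it back. Related estimators are due to Chakraborty, Chaudhuri & Oja (1998) and Hettmansperger & Randles (2002). The asymptotic theory has two obstacles. The standardized observations are dependent, since $W_n$ is computed from the sample. Moreover, the second derivative of the Euclidean norm is unbounded near the origin.

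Theorem 1 of Rublík & Somorčík (2011) states that, under Assumptions 1–3 below, replacing the population matrix $W$ by $W_n$ changes the median by only $o_P(n^{-1/2})$. Its proof rests on ten lemmas, involving grids of vectors and matrices and exponential inequalities, and on the Bahadur representation of Chaudhuri (1992). The closest other result is that of Möttönen, Nordhausen & Oja (2010), restated as theorem 4 of Möttönen *et al.* (2024). It gives equality of the two limiting distributions for a root-$n$ consistent matrix and a symmetric distribution whose density is bounded and continuous near the centre. That work takes the shorter route through convexity, for which see also Haberman (1989), Niemiro (1992) and Hjort & Pollard (1993). There the criterion function is expanded to second order and the remainder is estimated. A limit theorem for minimizers of convex processes, such as that of Davis, Knight & Liu (1992), is then applied.

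The present proof approximates no criterion function and needs no theorem on minimizers or preliminary proof of consistency. Let $\bar u$ be the average spatial sign of some non-zero points, and let $t$ be their spatial median. One identity shows that moving the origin to $t$ changes the signs by at most $2\|\bar u\|$ in mean square. Another gives an exact equation $Ht=\bar u$, in which $H$ differs from the average Hessian of the norm only through these changes of the signs. Both facts are deterministic, so they apply to the dependent standardized observations as they stand. It remains to find the limits of $H$ and $n^{1/2}\bar u$.

The theorem is stated in Section 2. Section 3 gives two extensions, which are not needed for its proof, and Section 4 compares the arguments. All proofs are in the Appendix.

## 2. Asymptotic properties of the modified spatial median

Let $X_1,X_2,\ldots$ be independent copies of a random vector $X$ in $\mathbb{R}^d$, where $d\ge2$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the Frobenius norm of a matrix or array. For a symmetric positive-definite matrix $V$ put

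$$
\theta(V):=\arg\min_{M\in\mathbb{R}^d}\mathrm{E}\big(\|V^{1/2}(X-M)\|-\|V^{1/2}X\|\big),\qquad
\hat\theta_n(V):=\arg\min_{M\in\mathbb{R}^d}\sum_{i=1}^n\|V^{1/2}(X_i-M)\|.
$$

If the sample minimizer is not unique, any measurable choice is allowed. The following conditions are those of Rublík & Somorčík (2011). The matrix $W_n$ may depend on the sample in any way.

**Assumption 1.** The random matrices $W_n$ and the fixed matrix $W$ are symmetric and positive-definite, $W_n$ converges to $W$ almost surely, and $W_n-W=O_P(n^{-1/2})$.

**Assumption 2.** The distribution of $X$ has a Lebesgue density that is bounded on bounded sets.

**Assumption 3.** For some $\mu\in\mathbb{R}^d$, the vector $(X-\mu)/\|X-\mu\|$ and its negative have the same distribution.

For $x\neq0$, the spatial sign and the Hessian of the norm are

$$
U(x):=\frac{x}{\|x\|},\qquad P(x):=\frac{I_d-U(x)U^\top(x)}{\|x\|},
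$$

and both are set to zero at $x=0$. With $Z:=W^{1/2}(X-\mu)$, define

$$
D_1:=\mathrm{E}\big(P(Z)\big),\qquad D_2:=\mathrm{E}\big(U(Z)U^\top(Z)\big),\qquad B:=W^{-1/2}D_1^{-1}D_2D_1^{-1}W^{-1/2}.
$$

The restriction $d\ge2$ is implicit in the original theorem, since for $d=1$ the function $P$ vanishes and $B$ is undefined.

**Theorem 1** (Rublík & Somorčík 2011)**.** *Let Assumptions 1, 2 and 3 hold. Then $\theta(W)=\mu$, the matrix $D_1$ is finite and positive-definite, and*

$$
\hat\theta_n(W_n)=\mu+W^{-1/2}D_1^{-1}\,\frac1n\sum_{i=1}^nU\big(W^{1/2}(X_i-\mu)\big)+o_P(n^{-1/2}). \tag{1}
$$

*Moreover,*

$$
\hat\theta_n(W_n)=\hat\theta_n(W)+o_P(n^{-1/2}),\qquad
n^{1/2}\big(\hat\theta_n(W_n)-\theta(W)\big)\to\mathrm{N}_d(0,B)\ \text{ in distribution}. \tag{2}
$$

The assertion of the original theorem is (2). The other statements are proved along the way.

## 3. Modified spatial median under weaker assumptions

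The first two assumptions can be relaxed as follows.

**Assumption 1′.** The random matrices $W_n$ and the fixed matrix $W$ are symmetric and positive-definite, and $W_n\to W$ in probability.

**Assumption 2′.** For the point $\mu$ of Assumption 3, $\mathrm{E}(1/\|X-\mu\|)<\infty$, and no line through $\mu$ contains $X$ with probability one.

**Theorem 2.** *All conclusions of Theorem 1 hold under Assumptions 1′, 2′ and 3.*

Thus $W_n$ may converge arbitrarily slowly. For the classical spatial median, where no matrix is estimated, a first inverse moment is already known to suffice; see Romon (2022).

To estimate $B$, Rublík & Somorčík (2011) use the residuals $R_i:=W_n^{1/2}(X_i-\hat\theta_n(W_n))$ and the matrices

$$
\hat D_1:=\frac1n\sum_{i=1}^nP(R_i),\qquad
\hat D_2:=\frac1n\sum_{i=1}^nU(R_i)U^\top(R_i),\qquad
\hat B_n:=W_n^{-1/2}\hat D_1^{-1}\hat D_2\hat D_1^{-1}W_n^{-1/2}.
$$

Their theorem 2 gives consistency for $d\ge3$. Their theorem 3, proved in Somorčík (2009), covers $d=2$ under two further assumptions on the leave-one-out versions of $W_n$. These assumptions can be dropped.

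**Theorem 3.** *Let Assumptions 1′, 2 and 3 hold. Then, for every $d\ge2$, the matrix $\hat B_n$ is defined with probability tending to one and $\hat B_n=B+o_P(1)$.*

## 4. Discussion

The proof of Theorem 1 shares one step with the original proof: the average sign is expanded in $W_n-W$, and the linear term is negligible by symmetry. Lemma 1 below and an application of Hölder's inequality take the place of the ten lemmas and of Chaudhuri's representation. In comparison with the convexity approach, they replace both the quadratic approximation of the criterion and the theorem on minimizers. No expansion in the location parameter is made, so observations close to the median need no separate probabilistic estimate.

The conclusions are statements in probability, as in the original theorem. The almost sure remainder rates obtained at an intermediate stage of the original proof are not claimed here.

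## Appendix: The proofs and related remarks

Replace $X$ by $W^{1/2}(X-\mu)$, $W$ by $I_d$, and $W_n$ by $W^{-1/2}W_nW^{-1/2}$. Each minimizer $M$ defined in Section 2 then becomes $W^{1/2}(M-\mu)$, while $D_1$ and $D_2$ are unchanged. The assumptions are preserved; for Assumption 3, note that $U(Ax)=U(AU(x))$ is an odd function of $U(x)$. Hence we may suppose that $\mu=0$ and $W=I_d$.

Write $\hat\theta_n:=\hat\theta_n(W_n)$ and

$$
A_n:=W_n^{1/2},\qquad \Delta_n:=W_n-I_d,\qquad r_i:=\|X_i\|,\qquad s_i:=U(X_i),\qquad \bar s:=\frac1n\sum_{i=1}^ns_i .
$$

Almost surely all $r_i$ are positive. Both $A_n$ and $A_n^{-1}$ tend to $I_d$ in probability.

### Proof of Theorem 1

**Lemma 1.** *Let $y_1,\ldots,y_n$ be non-zero vectors and let $t$ minimize $\sum_i\|y_i-t\|$. Put $u_i:=U(y_i)$ and $\bar u:=(1/n)\sum_iu_i$. Then there are numbers $\delta_i\in[0,2]$ and a matrix $H$ such that*

$$
\text{(I)}\quad \frac1n\sum_{i=1}^n\delta_i^2\le2\|\bar u\|,
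$$

$$
\text{(II)}\quad Ht=\bar u\qquad\text{and}\qquad
\Big\|H-\frac1n\sum_{i=1}^nP(y_i)\Big\|\le\frac2n\sum_{i=1}^n\frac{\delta_i}{\|y_i\|}.
$$

**Proof of Lemma 1.** Put $a_i:=\|y_i\|$ and $b_i:=\|y_i-t\|$. The first-order condition at $t$ provides vectors $v_i$ with

$$
\|v_i\|\le1,\qquad y_i-t=b_iv_i,\qquad \sum_{i=1}^nv_i=0. \tag{3}
$$

Indeed, let $g:=\sum_iU(y_i-t)$, and suppose that exactly $m$ of the points equal $t$. The one-sided derivative of the criterion at $t$ along $g$ is $m\|g\|-\|g\|^2\ge0$, so $\|g\|\le m$. Take $v_i:=U(y_i-t)$ if $y_i\ne t$, and $v_i:=-g/m$ otherwise.

Define $\delta_i:=\|u_i-v_i\|$. Note that $t=a_iu_i-b_iv_i$, that $b_i\|v_i\|^2=b_i$, and that the vectors $u_i-v_i$ have average $\bar u$.

(I) Since $a_i+b_i\ge\|t\|$ and $\delta_i^2\le2(1-u_i^\top v_i)$,

$$
t^\top(u_i-v_i)=(a_i+b_i)(1-u_i^\top v_i)\ge\tfrac12\|t\|\,\delta_i^2. \tag{4}
$$

The left-hand side has average $t^\top\bar u\le\|t\|\,\|\bar u\|$. This proves (I) when $t\ne0$. When $t=0$, all $\delta_i$ vanish.

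(II) The vector $w_i:=(a_iu_i+b_iv_i)/(a_i+b_i)$ satisfies $w_i^\top t=(a_i^2-b_i^2)/(a_i+b_i)=a_i-b_i$. Therefore

$$
a_i(u_i-v_i)=t-(a_i-b_i)v_i=(I_d-v_iw_i^\top)\,t. \tag{5}
$$

Dividing by $a_i$ and averaging gives $Ht=\bar u$ for $H:=(1/n)\sum_i(I_d-v_iw_i^\top)/a_i$. Because $w_i$ lies on the segment joining $u_i$ and $v_i$,

$$
\|v_iw_i^\top-u_iu_i^\top\|\le\|v_i-u_i\|\,\|w_i\|+\|w_i-u_i\|\le2\delta_i .
$$

As $P(y_i)=(I_d-u_iu_i^\top)/a_i$, the bound in (II) follows. □

**Main part of the proof of Theorem 1.** The density is bounded near $0$ and $3/2<d$, so $\mathrm{E}\|X\|^{-3/2}<\infty$. Hence $\mathrm{E}\|X\|^{-1}$ and $D_1$ are finite. For $M\ne0$ the Cauchy–Schwarz inequality gives

$$
\|X-M\|-\|X\|\ge-M^\top U(X),\qquad M^\top P(X)M\ge0,
$$

and both inequalities are strict unless $X$ is a multiple of $M$. Since $\mathrm{E}(U(X))=0$, taking expectations shows that $\theta(I_d)=0$ and that $D_1$ is positive-definite. By the central limit theorem, $n^{1/2}\bar s\to\mathrm{N}_d(0,D_2)$ in distribution.

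Now apply Lemma 1 to $y_i:=A_nX_i$ and $t:=A_n\hat\theta_n$.

*The vector $\bar u$.* Since $u_i=A_ns_i/\|A_ns_i\|$,

$$
A_n^{-1}\bar u=\frac1n\sum_{i=1}^n(1+s_i^\top\Delta_ns_i)^{-1/2}s_i. \tag{6}
$$

Here $\max_i|s_i^\top\Delta_ns_i|\le\|\Delta_n\|=O_P(n^{-1/2})$. Since $(1+z)^{-1/2}=1-z/2+O(z^2)$ as $z\to0$, the right-hand side of (6) equals

$$
\bar s-\frac12\sum_{j,k=1}^d(\Delta_n)_{jk}\Big(\frac1n\sum_{i=1}^ns_{ij}s_{ik}s_i\Big)+O_P(n^{-1}),
$$

where $s_{ij}$ is the $j$th coordinate of $s_i$. The vectors $s_{ij}s_{ik}s_i$ are bounded odd functions of $s_i$. Their averages are therefore $o_P(1)$, by Assumption 3 and the law of large numbers. As $(A_n-I_d)\bar s=o_P(n^{-1/2})$, we obtain

$$
\bar u=\bar s+o_P(n^{-1/2}). \tag{7}
$$

*The matrix $H$.* We have $P(y_i)=P(A_ns_i)/r_i$, and $P$ is uniformly continuous near the unit sphere. Thus

$$
\Big\|\frac1n\sum_{i=1}^n\big(P(y_i)-P(X_i)\big)\Big\|
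\le\sup_{\|s\|=1}\|P(A_ns)-P(s)\|\cdot\frac1n\sum_{i=1}^n\frac1{r_i}=o_P(1), \tag{8}
$$

and so $(1/n)\sum_iP(y_i)\to D_1$ in probability. Hölder's inequality, the bound $\delta_i^3\le2\delta_i^2$ and Lemma 1 (I) give

$$
\frac1n\sum_{i=1}^n\frac{\delta_i}{r_i}\le\big(4\|\bar u\|\big)^{1/3}\Big(\frac1n\sum_{i=1}^nr_i^{-3/2}\Big)^{2/3}=o_P(1). \tag{9}
$$

Since $1/\|y_i\|\le\|A_n^{-1}\|/r_i$, Lemma 1 (II) yields $H\to D_1$ in probability.

*Conclusion.* With probability tending to one, $H$ is invertible, and then

$$
\hat\theta_n=A_n^{-1}H^{-1}\bar u=D_1^{-1}\bar s+o_P(n^{-1/2}).
$$

This is (1), and it gives the normal limit in (2). The constant sequence $W_n=W$ also satisfies Assumption 1, so (1) holds for $\hat\theta_n(W)$ as well. Subtraction gives the first assertion of (2). □

**Remark on the proof of Theorem 1.** Condition (3) is classical; see Kuhn (1973) and Vardi & Zhang (2000). The equality in (4) is a standard identity, which implies the Euclidean inequality of Dunkl & Williams (1964). Weiszfeld (1937) already wrote the median as the solution of a linear equation whose coefficients depend on the median; the point of (5) is that the resulting right-hand side is the average sign. The symmetry argument for (7) is a shortened form of the one leading to formula (19) of Rublík & Somorčík (2011).

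### Proof of Theorem 2

Only (7) and (9) need new proofs. The other steps above use no more than Assumptions 1′, 2′ and 3.

For (7), let $s_i^{\otimes l}$ be the array of all $d^l$ products of $l$ coordinates of $s_i$, and put

$$
T_{nk}:=n^{-1/2}\sum_{i=1}^ns_i^{\otimes(2k+1)}.
$$

The summands are independent, have norm one, and have mean zero by Assumption 3. Hence $\mathrm{E}\|T_{nk}\|^2=1$. Regard $T_{nk}$ as a $d\times d^{2k}$ matrix, and apply it to the vector of all products of $k$ entries of $\Delta_n$, whose norm is $\|\Delta_n\|^k$. This gives

$$
\Big\|n^{-1/2}\sum_{i=1}^n(s_i^\top\Delta_ns_i)^ks_i\Big\|\le\|\Delta_n\|^k\,\|T_{nk}\|.
$$

The coefficients in the binomial series of $(1+z)^{-1/2}$ have modulus at most one. On the event $\|\Delta_n\|\le1/2$, whose probability tends to one, (6) therefore implies

$$
n^{1/2}\|A_n^{-1}\bar u-\bar s\|\le\|\Delta_n\|\sum_{k=1}^\infty2^{1-k}\|T_{nk}\|.
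$$

The series has expectation at most $2$, and $\|\Delta_n\|=o_P(1)$. Thus $A_n^{-1}\bar u=\bar s+o_P(n^{-1/2})$, and (7) follows as before.

In place of Hölder's inequality in (9), use truncation. By Lemma 1 (I), for every $K>0$,

$$
\frac1n\sum_{i=1}^n\frac{\delta_i}{r_i}\le K\big(2\|\bar u\|\big)^{1/2}+\frac2n\sum_{i=1}^nr_i^{-1}\mathbf{1}\{r_i^{-1}>K\}.
$$

The right-hand side tends in probability to $2\mathrm{E}(r_1^{-1}\mathbf{1}\{r_1^{-1}>K\})$, which tends to zero as $K\to\infty$. The left-hand side is therefore $o_P(1)$. □

### Proof of Theorem 3

The reduction to $\mu=0$ and $W=I_d$ is valid here too. It multiplies all residuals by one orthogonal matrix, and it changes $\hat B_n$ and $B$ into $W^{1/2}\hat B_nW^{1/2}$ and $W^{1/2}BW^{1/2}$. Since Assumption 2 implies Assumption 2′, Theorem 2 and its proof are available.

The next lemma keeps the median away from the observations. The idea of omitting one observation is used by Bai *et al.* (1990) and Somorčík (2009). Here the observation is omitted only from the linear term in (1), so nothing further is required of $W_n$.

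**Lemma 2.** *Under Assumptions 1′, 2 and 3 there is a constant $K$ such that, for every $\varepsilon\in(0,1)$,*

$$
\limsup_{n\to\infty}\Pr\Big(\min_{i\le n}\|X_i-\hat\theta_n\|\le\varepsilon n^{-1/2}\Big)\le K\varepsilon^2.
$$

**Proof of Lemma 2.** The vector $m_{ni}:=D_1^{-1}(\bar s-s_i/n)$ is independent of $X_i$ and has norm at most $\|D_1^{-1}\|$. By (1), $\max_i\|\hat\theta_n-m_{ni}\|=o_P(n^{-1/2})$. The probability in question is thus at most

$$
\sum_{i=1}^n\Pr\big(\|X_i-m_{ni}\|\le2\varepsilon n^{-1/2}\big)+o(1).
$$

The density is bounded on the ball with centre $0$ and radius $\|D_1^{-1}\|+2$. Conditioning on $m_{ni}$ therefore bounds the sum by $nK(\varepsilon n^{-1/2})^d\le K\varepsilon^2$, where $K$ does not depend on $n$ or $\varepsilon$. □

**Main part of the proof of Theorem 3.** Keep the notation of the proof of Lemma 1, with $y_i=A_nX_i$ and $t=A_n\hat\theta_n=O_P(n^{-1/2})$. By Lemma 2, all $b_i$ are positive with probability tending to one, and $C_n:=\|t\|/\min_ib_i=O_P(1)$. When all $b_i$ are positive,

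$$
\hat D_2=\frac1n\sum_{i=1}^nv_iv_i^\top,\qquad \hat D_1=\frac1n\sum_{i=1}^n\frac{I_d-v_iv_i^\top}{b_i}.
$$

Since $\|v_iv_i^\top-u_iu_i^\top\|\le2\delta_i$, Lemma 1 (I) gives $\hat D_2=(1/n)\sum_iu_iu_i^\top+o_P(1)$. Further, $\max_i\|u_i-s_i\|\le\sup_{\|s\|=1}\|U(A_ns)-s\|=o_P(1)$. The law of large numbers now shows that $\hat D_2\to D_2$ in probability.

Since $|a_i-b_i|\le\|t\|$,

$$
\Big\|\hat D_1-\frac1n\sum_{i=1}^nP(y_i)\Big\|\le\frac2n\sum_{i=1}^n\frac{\delta_i}{a_i}+\frac{d^{1/2}}{n}\sum_{i=1}^n\frac{\|t\|}{a_ib_i}. \tag{10}
$$

The first term is $o_P(1)$ by (9). For the second, note that $a_i\le b_i+\|t\|\le(1+C_n)b_i$. Hence $\|t\|/b_i$ is bounded both by $1+C_n$ and by $(1+C_n)\|t\|/a_i$, and so by their geometric mean. The second term in (10) is therefore at most

$$
d^{1/2}(1+C_n)\,\|t\|^{1/2}\,\|A_n^{-1}\|^{3/2}\cdot\frac1n\sum_{i=1}^nr_i^{-3/2}=o_P(1).
$$

By (8), $\hat D_1\to D_1$ in probability. As $D_1$ is invertible and $A_n^{-1}\to I_d$ in probability, the theorem follows. □
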